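\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Necessary and Sufficient Conditions for Finite-Time Optimization via Scaled Gradient-Momentum Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Li and Nagahara gave sufficient conditions for a gradient-momentum flow with scaling exponent $\alpha$ to minimize a gradient-dominated function in finite time. We determine when finite-time convergence occurs for each individual objective and trajectory. Suppose that the objective is $C^2$ and subanalytic, for instance real-analytic, and that the momentum is damped. Then every bounded trajectory has a rational order $\ell\ge2$, and it arrives in finite time if and only if $\alpha<(2-\ell)/(\ell-1)$. When the minimizer is the only stationary point, the largest order equals the least gradient-dominance order and is attained on an open set. Gradient dominance is therefore necessary as well as sufficient. For the proportional-integral flow we remove the strong convexity hypothesis, and we prove a converse for a class of analytic objectives that includes all those whose Hessian at the minimizer has corank at most one.
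\end{abstract}

\section{Introduction}
\label{sec:intro}

Multiplying an optimization flow by a negative power of its residual keeps the orbits but speeds up the motion near stationary points. This can turn asymptotic convergence into arrival in finite time \cite{bhat,cortes}. Romero and Benosman \cite{romero} proved finite-time convergence of $\dot\theta=-\|\nabla f\|^\alpha\nabla f$ when $f$ is gradient dominated of order $p$ and $-1\le\alpha<(2-p)/(p-1)$. Ozaslan and Jovanovi\'c \cite{ozaslan} showed that such a scaling works for every globally exponentially stable Lipschitz system.

Zhou, Li and Nagahara \cite{zhou} applied the idea to a family of momentum dynamics that includes heavy-ball and proportional-integral (PI) flows. Their main result \cite[Thm.~3.3]{zhou} concerns a $C^2$ objective with a Lipschitz gradient, one stationary point, and dominance order $p\le4$. It gives global finite-time stability for
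\begin{equation}\label{eq:old}
-1\le\alpha<\min\{2(2-p)/p,\,0\}.
\end{equation}
The heavy-ball case also needs a positive definite Hessian everywhere, and the PI case needs strong convexity. Shi \cite{shi} has since treated other inertial feedback laws, allowing degenerate minima under radial growth conditions, and has shown on $|\theta|^m/m$ that an endpoint of the exponent range must be excluded.

These theorems give sufficient conditions. A counterexample such as $|\theta|^m/m$ settles the worst case over a class, but it does not say what happens for a given objective. The dominance order measures the flattest valley of $f$. That valley may be narrow, curved or singular, and it is not evident that any inertial trajectory follows it.

For unscaled damped systems, convergence and upper bounds on the rate follow from the \L{}ojasiewicz inequality \cite{haraux,alvarez,begout}. Kurdyka, Mostowski and Parusi\'nski \cite{kmp} attached a characteristic exponent to each convergent trajectory of an analytic gradient flow, and Choi and Hung \cite{choi} extended this analysis to analytic parabolic and elliptic evolution equations. Our classification of trajectories adapts the method of \cite{kmp}. A converse theorem also requires that the slowest possible exponent really occurs. The slow solutions of Adams and Simon \cite{adams} are governed by a lowest-degree Taylor form, which need not detect the flattest valley. A related attainment question is raised in \cite{amdeberhan}.

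This paper makes three contributions. First, for damped momentum and any $C^2$ subanalytic objective, we give a necessary and sufficient condition for a single bounded trajectory to arrive in finite time, together with two-sided rates (Theorem~\ref{thm:order}). Saddles and non-isolated minimizers are allowed. Second, at a unique minimizer we show that an open set of trajectories attains the least dominance order $p_\star$. Finite-time stability is thus equivalent to $\alpha<(2-p_\star)/(p_\star-1)$ for every such objective (Theorem~\ref{thm:iff}). Third, we prove the PI case of \cite{zhou} without convexity or a Lipschitz gradient (Theorem~\ref{thm:suff}), and we prove its converse at regular analytic minimizers. An example shows that this last converse does not extend to all subanalytic objectives.

Section~\ref{sec:prelim} collects definitions and geometric tools. Section~\ref{sec:main} contains the theorems and their proofs, and Section~\ref{sec:ex} applies them to explicit objectives.

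\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive constants that may change from line to line. The notation $X\asymp Y$ means $cY\le X\le CY$, and $X\sim Y$ means $X/Y\to1$.

\begin{definition}[\cite{bhat}]
An equilibrium is \emph{finite-time stable} if it is Lyapunov stable and all solutions starting in some neighborhood reach it in finite time. It is \emph{globally} finite-time stable if the neighborhood can be taken to be the whole space.
\end{definition}

\begin{definition}[\cite{wibisono}]
A $C^1$ function $f$ is \emph{gradient dominated of order $p>1$} at a minimizer $\theta^\star$ if
$\|\nabla f(\theta)\|\ge c\,(f(\theta)-f(\theta^\star))^{1-1/p}$ for all $\theta$ near $\theta^\star$.
\end{definition}

Dominance of one order implies dominance of every larger order.

A continuous function is \emph{subanalytic} if its graph is a subanalytic set. Real-analytic and semialgebraic functions are examples. The restriction of such a function to a closed ball is globally subanalytic, which we shorten to \emph{definable}. We use the following standard facts.

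\begin{theorem}[\cite{dries,bolte}]\label{thm:tame}
\leavevmode
\begin{enumerate}
\item Sets and functions obtained from definable ones by arithmetic, inequalities, logical connectives and quantifiers over $\R$ are definable. This covers derivatives, suprema and rational powers. A definable subset of $\R$ is a finite union of points and intervals.
\item For small $r>0$, a definable function $\varphi(r)$ is either zero or a convergent Puiseux series. In the second case $|\varphi|\sim cr^l$ and $r\varphi^{-1}d\varphi/dr\to l$ for some $l\in\mathbb Q$.
\item (Curve selection.) Every point in the closure of a definable set is the limit of a definable curve in that set.
\item (\L{}ojasiewicz inequality.) Near a stationary point $\theta^\star$ of a $C^1$ subanalytic function $f$, we have $|f-f(\theta^\star)|^\eta\le C\|\nabla f\|$ for some $\eta\in[1/2,1)$.
\end{enumerate}
\end{theorem}

An \emph{arc} is a definable curve $x(r)$ tending to $0$, parametrized so that a given Euclidean norm of $x(r)$ equals $r>0$. By item 2), $x(r)/r$ and $dx/dr$ converge to the same unit vector.

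\begin{definition}[cf.\ \cite{kmp}]
Let $\theta^\star$ be stationary and let $F(x)$ be a positive multiple of $f(\theta^\star+x)-f(\theta^\star)$. A sequence $x_k\to0$ is \emph{radial} if $F(x_k)>0$ and $\|x_k\|\|\nabla F(x_k)\|/F(x_k)$ is bounded. The set $\cL(\theta^\star)$ of \emph{characteristic exponents} consists of the limits of
$\Lambda(x):=x^\top\nabla F(x)/F(x)$ along radial sequences.
\end{definition}

For analytic $f$, item 1) of the next lemma is the Bochnak--\L{}ojasiewicz inequality, and the other items are essentially in \cite{kmp}. We include a proof for our setting.

\begin{lemma}\label{lem:char}
Let $f$ be $C^2$ and subanalytic, and let $\theta^\star$ be stationary.
\begin{enumerate}
\item $|F(x)|\le\|x\|\|\nabla F(x)\|$ near $0$.
\item $\cL(\theta^\star)\subset\mathbb Q\cap[2,\infty)$, and the union of these sets over the stationary points in any ball is finite.
\item If $\Lambda\to\ell$ along a radial sequence, then $F\asymp\|x\|^\ell$ along it.
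\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma_K=\{x: F\ne0,\ \|x\|\|\nabla F\|\le K|F|\}$. On an arc in $\Sigma_K$ we have $|F|\sim cr^l$ with $l$ rational, and $l\ge2$ because $F=O(\|x\|^2)$. Moreover,
\[
x^\top\nabla F=r\,\tfrac{dF}{dr}+o(r\|\nabla F\|)=(l+o(1))F,
\]
so $\Lambda\to l$. Since $|\Lambda|\le1$ on $\Sigma_1$, this set contains no arc, which proves 1).

If $\ell\in\cL(\theta^\star)$, then $(0,\ell)$ lies in the closure of the graph of $\Lambda$ over some $\Sigma_K$. By curve selection, $\ell$ is the exponent $l$ of an arc. The union in 2) is therefore a subset of $\mathbb Q\cap[2,\infty)$. It is definable, hence finite.

For 3), choose $\epsilon>0$ so that $[\ell-\epsilon,\ell+\epsilon]$ contains no other characteristic exponent. The sequence eventually lies in a set $\Sigma=\{x\in\Sigma_K:F>0,\ |\Lambda-\ell|<\epsilon\}$, and every arc in $\Sigma$ has $l=\ell$. If $F/\|x\|^\ell$ or its reciprocal accumulated at $0$ as $x\to0$ in $\Sigma$, curve selection in its graph would give an arc with $l\neq\ell$.
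\end{proof}

\section{Main results}
\label{sec:main}

We minimize $f:\R^n\to\R$ under the following assumptions, used first separately and then together.

\begin{assumption}\label{as:unique}
The function $f$ is $C^1$, has bounded sublevel sets, and has exactly one stationary point $\theta^\star$.
\end{assumption}

\begin{assumption}\label{as:tame}
The function $f$ is $C^2$ and subanalytic.
\end{assumption}

Boundedness of the sublevel sets makes explicit the compactness used in the global stability argument of \cite[Lem.~3.2]{zhou}.

\subsection{Scaled gradient-momentum flow}

The flow introduced in \cite{zhou} is
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot\theta&=\|z\|^\alpha\bigl(-(1-\beta)\nabla f(\theta)+\beta v\bigr),\\
\dot v&=-\kappa\|z\|^\alpha\bigl(\gamma\nabla f(\theta)+(1-\gamma)v\bigr),
\end{aligned}
\end{equation}
with $z=(\nabla f(\theta),v)$, $\alpha\in\R$, $\kappa>0$, $\beta,\gamma\in(0,1]$ and $\beta\gamma<1$. We say that the momentum is \emph{damped} if $\gamma<1$. This includes the heavy-ball flow $\beta=1$. The remaining case $\gamma=1$ is the PI flow.

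A \emph{trajectory} is a maximal solution in $\{z\ne0\}$, defined on $[0,T)$. If it converges to an equilibrium, then $T\in(0,\infty]$ is its settling time, and for $T<\infty$ we continue it as a constant. Where solutions are not unique, our statements cover all of them.

Fix a base point $\theta^\star$, normally a stationary point, and set
\begin{gather*}
x=\theta-\theta^\star,\quad w=\beta v,\quad F(x)=\beta\gamma\kappa\,(f(\theta)-f(\theta^\star)),\\
g=\nabla F(x),\quad \xi=(x,w),\quad Z=(g,w),\\
h=\tfrac{1-\beta}{\beta\gamma\kappa},\quad \lambda=\kappa(1-\gamma),\quad a=-\alpha .
\end{gather*}
As in \cite{ozaslan}, we remove the scaling by the time change $ds=\|z\|^\alpha dt$. With a prime for $d/ds$, the flow becomes
\begin{equation}\label{eq:un}
x'=w-hg,\qquad w'=-g-\lambda w .
\end{equation}
The time change is invertible on $\{z\ne0\}$. So trajectories correspond to solutions of \eqref{eq:un} on their maximal interval $[0,S)$ in $\{Z\ne0\}$, and
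\begin{equation}\label{eq:T}
dt\asymp\|Z\|^a\,ds,\qquad T\asymp\int_0^S\|Z\|^a\,ds .
\end{equation}
If $f$ is $C^2$, then $S=\infty$ for every bounded trajectory, by uniqueness of solutions of \eqref{eq:un}.

The energy $E=F+\frac12\|w\|^2$ satisfies
\begin{equation}\label{eq:E}
E'=-h\|g\|^2-\lambda\|w\|^2 .
\end{equation}
For $f\in C^2$ and $\lambda>0$ we also use the deformation $E_\epsilon=E+\epsilon g^\top w$ of \cite{haraux}. On a given bounded set and for small $\epsilon>0$, Young's inequality gives
\begin{align}
E_\epsilon'&=-(h+\epsilon)\|g\|^2-\lambda\|w\|^2-\epsilon\lambda g^\top w\notag\\
&\quad+\epsilon w^\top\nabla^2F\,(w-hg)
\le-\tfrac\epsilon2\|g\|^2-\tfrac\lambda2\|w\|^2.\label{eq:Eeps}
\end{align}

\subsection{Stability analysis}

We begin with the sufficient conditions.

\begin{lemma}\label{lem:gas}
Under Assumption~\ref{as:unique}, the origin of \eqref{eq:un} is globally asymptotically stable. If $f$ is also gradient dominated of order $p$, then $\|x\|\le CF(x)^{1/p}$ near $0$.
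\end{lemma}

\begin{proof}
The energy is positive definite, has compact sublevel sets and does not increase. Hence the origin is stable and all solutions are bounded. Barbalat's lemma \cite{khalil} gives $E'\to0$. If $\lambda>0$, then $w\to0$. Since $w'$ is uniformly continuous, $w'\to0$, so $g\to0$ and $x\to0$. If $h>0$, then $g\to0$ and $x\to0$. In the same way $x'\to0$, so $w\to0$.

The second claim is \L{}ojasiewicz's length estimate. A solution of $x'=-g$ starting near $0$ stays near $0$ and tends to it. While $F>0$, it satisfies $-(F^{1/p})'=\frac1pF^{1/p-1}\|g\|^2\ge c\|x'\|$, and we integrate this inequality.
\end{proof}

\begin{theorem}\label{thm:suff}
Let $f$ satisfy Assumption~\ref{as:unique} and be gradient dominated of order $p\in[2,\infty)$. Then $(\theta^\star,0)$ is globally finite-time stable for \eqref{eq:flow} in each of the following cases:
\begin{enumerate}
\item $\beta,\gamma<1$ and $\alpha<(2-p)/(p-1)$;
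\item $\beta=1$, $f\in C^2$ and $\alpha<(2-p)/(p-1)$;
\item $\gamma=1$ and $\alpha<2(2-p)/p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $Z$ is bounded along a solution, we may assume $0<a\le2$. For $e=2^{-j}$ with $j$ large, let $I_e=\{s:e/2<E(s)\le e\}$. This is a bounded interval, and we call its length $\tau$. By Lemma~\ref{lem:gas} and \eqref{eq:T}, it suffices to bound $\int_{I_e}\|Z\|^a$ by a positive power of $e$.

\textbf{Cases 1 and 2.} We have $\int_{I_e}\|Z\|^2\le Ce$. In Case 1 this follows from \eqref{eq:E}. In Case 2 it follows from \eqref{eq:Eeps} and the bound $\|g\|^2\le CF$, which holds near a minimizer of a $C^2$ function. Gradient dominance and $p\ge2$ give $\|Z\|\ge ce^{1-1/p}$ on $I_e$. Hence
\[
\int_{I_e}\|Z\|^a\le Ce^{1-(2-a)(1-1/p)},
\]
and the exponent is positive for $a>(p-2)/(p-1)$.

\textbf{Case 3.} Now $\lambda=0$, and \eqref{eq:E} gives only $\int_{I_e}\|g\|^2\le e/h$. We control the momentum through the virial identity
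\[
(x^\top w)'=\|w\|^2-hg^\top w-g^\top x .
\]
On $I_e$ we have $\|x\|+\|w\|\le Ce^{1/p}$ and $F=F^{1/p}F^{1-1/p}\le Ce^{1/p}\|g\|$. Therefore
\begin{equation}\label{eq:virial}
e\le\|w\|^2+2F\le(x^\top w)'+Ce^{1/p}\|g\| .
\end{equation}
Integration and the Cauchy--Schwarz inequality give $e\tau\le Ce^{2/p}+Ce^{1/p}\sqrt{e\tau}$. Thus $e\tau\le Ce^{2/p}$, and so $\int_{I_e}\|Z\|^2\le Ce^{2/p}$. By H\"older's inequality,
\[
\int_{I_e}\|Z\|^a\le Ce^{a/p}\tau^{1-a/2}\le Ce^{a/2-1+2/p}.
\]
The exponent is positive for $a>2(p-2)/p$.
\end{proof}

Dominance of an order below $2$ implies dominance of order $2$. Theorem~\ref{thm:suff} therefore covers the whole range \eqref{eq:old} without any sign condition on the Hessian. Cases 1 and 2 use only standard Lyapunov functions, and they recover the first-order threshold of \cite{romero}. The rest of this section concerns necessity.

\subsection{The settling time of a single trajectory}

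Let Assumption~\ref{as:tame} hold, let $\gamma<1$, and let $\theta^\star$ be any stationary point. Put $A=\nabla^2F(0)$, let $P$ be the orthogonal projection onto $\ker A$, and let $Q=I_n-P$. By \eqref{eq:un},
\begin{equation}\label{eq:M}
(x+w/\lambda)'=-Mg,\qquad M:=h+1/\lambda .
\end{equation}
Accordingly, we measure $\xi$ in the Euclidean norm
\[
N=\bigl(\|x+w/\lambda\|^2+\|w\|^2\bigr)^{1/2},
\]
which satisfies $|N'|\le C\|Z\|\le CN$ near $0$. We need a Lyapunov function whose dissipation along $\ker A$ carries the same constant $M$ as \eqref{eq:M}. Losing a constant factor, as \eqref{eq:Eeps} does, would change the exponents below.

\begin{lemma}\label{lem:W}
There is a function $W$, equal to $F$ plus a quadratic form in $Z$, such that as $\xi\to0$,
\begin{gather}
-W'\ge c\|Z\|^2,\qquad |W|\le CN\|Z\|,\label{eq:W1}\\
-W'\ge M\|Pg\|^2-o(\|Z\|^2).\label{eq:W2}
\end{gather}
Moreover, every nonconstant solution of \eqref{eq:un} that stays in a small fixed ball about $0$ and tends to $0$ satisfies
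\begin{equation}\label{eq:W3}
W>0,\qquad N\le CW^{1-\eta},
\end{equation}
where $C$ and $\eta\in[1/2,1)$ do not depend on the solution.
\end{lemma}

\begin{proof}
Take
\[
W=F+\tfrac12\|P(w+2g/\lambda)\|^2+\tfrac12\|Qw\|^2+\epsilon g^\top Qw .
\]
Since $g'=A(w-hg)+o(\|Z\|)$ and $A=QAQ$, differentiation gives
\begin{align*}
-W'={}&M\|Pg\|^2+\lambda\|P(w+g/\lambda)\|^2+D+o(\|Z\|^2),\\
D={}&(h+\epsilon)\|Qg\|^2+\lambda\|Qw\|^2+\epsilon\lambda g^\top Qw\\
&-\epsilon w^\top A(w-hg).
\end{align*}
As in \eqref{eq:Eeps}, $D\ge\frac\epsilon2\|Qg\|^2+\frac\lambda2\|Qw\|^2$ for small $\epsilon>0$. This proves \eqref{eq:W2} and the first part of \eqref{eq:W1}. The second part follows from Lemma~\ref{lem:char}, item 1).

The \L{}ojasiewicz inequality gives $|W|^\eta\le C(|F|^\eta+\|Z\|^{2\eta})\le C\|Z\|$. Along a solution as in the statement we have $Z\ne0$, so $W$ decreases strictly to $0$, and
\begin{equation}\label{eq:length}
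\|\xi'\|\le C\|Z\|\le-CW'/\|Z\|\le-C(W^{1-\eta})'.
\end{equation}
Integration over $[s,\infty)$ gives \eqref{eq:W3}.
\end{proof}

Near $0$ and where $W>0$, the function
\begin{equation}\label{eq:rho}
\rho:=\frac{N'/N}{W'/W}\quad\text{satisfies}\quad|\rho|\le\frac{CW}{N\|Z\|}
\end{equation}
by \eqref{eq:W1}. It is a definable function of the state. The next lemma is the key step. It shows that a convergent solution which enters a flat region cannot leave it.

\begin{lemma}\label{lem:trap}
For each rational $\ell>2$ and each $K>0$ there is a ball $\mathcal B$ about $0$ with the following property. Suppose that a nonconstant solution stays in $\mathcal B$ for $s\ge s_0$, tends to $0$, and has $W\le\frac K2N^\ell$ at $s_0$. Then $W/N^\ell$ converges to a limit in $[0,K]$.
\end{lemma}

\begin{proof}
Let $\Omega=\{0<W\le KN^\ell\}$. We claim that $\limsup\ell\rho\le1$ as $\xi\to0$ in $\Omega$. By curve selection it suffices to check this on an arc $\xi(r)$ in $\Omega$ with $N=r$. On such an arc $W\sim cr^l$ with $l\ge\ell$. Let $(x_0,w_0)$ be the limit of $\xi(r)/r$. Then $Z/r$ and $dZ/dr$ both tend to $(Ax_0,w_0)$.

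If $(Ax_0,w_0)\ne0$, then \eqref{eq:rho} gives $|\rho|\le Cr^{l-2}\to0$.

Otherwise $w_0=0$ and $x_0$ is a unit vector in $\ker A$. Since $W-F$ is quadratic in $Z$ and $dZ/dr\to0$,
\[
lW/N=(1+o(1))\,dW/dr=x_0^\top g+o(\|Z\|).
\]
By \eqref{eq:M}, the derivative of $N$ along the flow at the point $\xi(r)$ is
\[
N'=\frac{-M(x+w/\lambda)^\top g+w^\top w'}{N}=-Mx_0^\top g+o(\|Z\|).
\]
Now $|x_0^\top g|\le\|Pg\|$, so \eqref{eq:W1} and \eqref{eq:W2} give
\[
l\rho=\frac{M(x_0^\top g)^2+o(\|Z\|^2)}{-W'}\le1+o(1).
\]
As $l\ge\ell$, the claim follows.

The supremum of $\max\{\ell\rho-1,0\}$ over $\Omega\cap\{N\le r\}$ is thus a definable function of $r$ that tends to $0$. For small $r$ it is at most a positive power of $r$. By \eqref{eq:W3}, there are $\delta>0$ and a ball $\mathcal B$ such that $\ell\rho\le1+W^\delta$ whenever our solution is in $\Omega$. At those times,
\begin{equation}\label{eq:mono}
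\Bigl(\log\frac W{N^\ell}+\frac{W^\delta}\delta\Bigr)'=\frac{W'}W\bigl(1-\ell\rho+W^\delta\bigr)\le0 .
\end{equation}
Shrink $\mathcal B$ so that $|W|^\delta/\delta<\log2$ on it. Then $W/N^\ell$ never reaches $K$, and \eqref{eq:mono} holds for all $s\ge s_0$. Since $W\to0$, the ratio converges.
\end{proof}

\begin{theorem}\label{thm:order}
Let Assumption~\ref{as:tame} hold and let $\gamma<1$. Every bounded trajectory of \eqref{eq:flow} converges to an equilibrium $(\theta^\star,0)$. It has an \emph{order} $\ell\in\{2\}\cup\cL(\theta^\star)$, which does not depend on $\alpha$, such that
\begin{equation}\label{eq:crit}
T<\infty\quad\Longleftrightarrow\quad\alpha<\frac{2-\ell}{\ell-1}.
\end{equation}
Furthermore, let $\alpha\ge-1$, $\sigma=1-(1+\alpha)(\ell-1)$ and $d(t)=\|\theta(t)-\theta^\star\|+\|v(t)\|$. Then, as $t\to T$,
\begin{equation}\label{eq:rates}
\begin{cases}
d(t)\asymp(T-t)^{1/\sigma},&\sigma>0,\\
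\log(1/d(t))\asymp t,&\sigma=0,\\
d(t)\asymp t^{1/\sigma},&\sigma<0.
\end{cases}
\end{equation}
The implied constants may depend on the trajectory.
\end{theorem}

\begin{proof}
\textbf{Step 1: convergence.} This step is classical \cite{haraux,alvarez,begout}. By \eqref{eq:Eeps}, $\|Z\|^2$ is integrable, so the solution of \eqref{eq:un} accumulates at an equilibrium. Take that equilibrium as the origin. Then $E_\epsilon$ decreases to $0$, and \eqref{eq:length} holds near $0$ with $E_\epsilon$ in place of $W$. Once the solution is close enough to $0$, this length bound prevents it from leaving the neighborhood. It therefore has finite length and converges.

We show next that $W\asymp N^\ell$ as $s\to\infty$ for some $\ell\in\{2\}\cup\cL(\theta^\star)$. This relation defines the order. We always have $W\le CN^2$, so $\ell=2$ works if $\liminf W/N^2>0$. In Steps 2 and 3 we assume $\liminf W/N^2=0$.

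\textbf{Step 2: $W/N^2\to0$.} Taylor's formula gives $F\le C\|Ax\|^2+o(\|x\|^2)$ and $Ax=g+o(\|x\|)$. Hence $W\le C_0\|Z\|^2+o(N^2)$ for a constant $C_0$. Fix $\varepsilon>0$. At every sufficiently late time with $W=\varepsilon N^2$, it follows that $W\le2C_0\|Z\|^2$. Then \eqref{eq:rho} gives $|\rho|\le C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. For small $\varepsilon$ we obtain
\[
(\log(W/N^2))'=(1-2\rho)W'/W<0
\]
at those times. The ratio thus eventually stays below $\varepsilon$.

\textbf{Step 3: the order.} Suppose that $\rho\le(1-\eta)/2$ for all large $s$. Integration would give $N\ge cW^{(1-\eta)/2}$, which contradicts \eqref{eq:W3}. So $\rho>(1-\eta)/2$ at some times $s_k\to\infty$, and at these times $\|Z\|\le CW/N$ by \eqref{eq:rho}. By Step 2, along $s_k$,
\[
|W-F|\le C\|Z\|^2=o(W),\qquad\|w\|=o(N).
\]
Thus $F\sim W$ and $\|x\|\sim N$ along $s_k$, and the sequence $x(s_k)$ is radial. On a subsequence, $\Lambda$ tends to some $\ell\in\cL(\theta^\star)$. Lemma~\ref{lem:char} gives $W\asymp N^\ell$ on that subsequence, and Step 2 forces $\ell>2$. By Lemma~\ref{lem:trap} with $K$ large, $W/N^\ell$ converges as $s\to\infty$. The subsequence shows that the limit is positive.

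\textbf{Step 4: the elapsed time.} Since $W\asymp N^\ell$, there is $b>1$ such that $N$ is at least halved whenever $W$ is divided by $b$. For large $j$, let $J_j$ be the interval on which $W$ falls from $b^{-j}$ to $b^{-j-1}$, and put $r_j=b^{-j/\ell}$. On $J_j$ we have $N\asymp r_j$. From \eqref{eq:W1} and $|N'|\le C\|Z\|$,
\[
\|Z\|\ge cr_j^{\ell-1},\quad\int_{J_j}\|Z\|^2\le Cr_j^\ell,\quad\int_{J_j}\|Z\|\ge cr_j .
\]
Let $a\le1$. The first two bounds give
\[
\int_{J_j}\|Z\|^a\le Cr_j^{\ell-(2-a)(\ell-1)}=Cr_j^\sigma .
\]
The last two bounds and H\"older's inequality give
\[
\int_{J_j}\|Z\|^a\ge\Bigl(\int_{J_j}\|Z\|\Bigr)^{2-a}\Bigl(\int_{J_j}\|Z\|^2\Bigr)^{a-1}\ge cr_j^\sigma .
\]
By \eqref{eq:T}, crossing $J_j$ takes a time comparable to $r_j^\sigma$. Summing this geometric sequence proves \eqref{eq:crit} and \eqref{eq:rates} for $\alpha\ge-1$. For $\alpha<-1$ we have $\|Z\|^a\le C\|Z\|$, so both sides of \eqref{eq:crit} hold.
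\end{proof}

\subsection{Necessity of gradient dominance}

Now let both assumptions hold. By Theorem~\ref{thm:tame},
\begin{equation}\label{eq:pstar}
\min_{\|x\|=r}F(x)\sim cr^{p_\star}\quad(r\to0)
\end{equation}
for a rational $p_\star\ge2$. Lemma~\ref{lem:char} gives $\|g\|\ge F/\|x\|\ge cF^{1-1/p_\star}$, and Lemma~\ref{lem:gas} excludes every smaller order. So $p_\star$ is the \emph{least gradient-dominance order} of $f$. For analytic functions this identity is due to Gwo\'zdziewicz \cite{gwo}.

The PI flow requires one more notion. Suppose that $f$ is analytic near $\theta^\star$. Since $P+A$ is invertible, $y=Px$ and $u=Qg$ are analytic coordinates near $0$. The \emph{reduced function} $\phi(y)$ is the restriction of $F$ to $\{u=0\}$. We call the minimizer \emph{regular} if $A\succ0$, or if the lowest-degree Taylor form of $\phi$ is positive definite. This holds automatically when $\dim\ker A\le1$.

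\begin{theorem}\label{thm:iff}
Let Assumptions~\ref{as:unique} and~\ref{as:tame} hold.
\begin{enumerate}
\item Let $\gamma<1$. Then $(\theta^\star,0)$ is globally finite-time stable if and only if
\[
\alpha<(2-p_\star)/(p_\star-1).
\]
\item Let $\gamma=1$, and let $f$ be analytic near $\theta^\star$ with a regular minimizer. Then $(\theta^\star,0)$ is globally finite-time stable if and only if
\[
\alpha<2(2-p_\star)/p_\star .
\]
\end{enumerate}
In both cases, if the inequality fails, then $T=\infty$ on an open set of initial states whose closure contains $(\theta^\star,0)$. In particular, local finite-time stability fails too.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:suff}. If $\alpha\ge0$, then \eqref{eq:T} gives $T=\infty$ for every trajectory, because $S=\infty$ and $Z$ is bounded. It remains to prove necessity for $p:=p_\star>2$ and $\alpha<0$.

\textbf{Case 1.} By \eqref{eq:pstar} and $\|g\|^2\le CF$, there are nonzero points $x_k\to0$ with
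\[
W(x_k,0)\le CF(x_k)\le C\|x_k\|^p=CN(x_k,0)^p .
\]
For $K$ large, the open set $\{W<\frac K2N^p\}$ therefore accumulates at $0$. By Lemma~\ref{lem:gas}, solutions that start close enough to $0$ stay in the ball of Lemma~\ref{lem:trap}, applied with $\ell=p$, and tend to $0$. For those that start in this open set, $W/N^p$ is bounded. Their order is thus at least $p$. Since $(2-\ell)/(\ell-1)$ decreases in $\ell$, \eqref{eq:crit} gives $T=\infty$ whenever $\alpha\ge(2-p)/(p-1)$.

\textbf{Case 2.} Put $\eta=1-1/p>1/2$. Near $0$, $F$ is strongly convex along the range of $Q$, so $F-\phi(y)\asymp\|u\|^2$. By \eqref{eq:pstar}, the lowest-degree form of $\phi$ has degree $p$. We have $Pg=\nabla\phi(y)$ on $\{u=0\}$, and $PA=0$. Hence
\begin{equation}\label{eq:split}
g=u+\nabla\phi(y)+B(x)u
\end{equation}
for an analytic matrix function $B$ with $B(0)=0$. From $\|y\|\le CE^{1/p}$ and $\|x'\|\le CE^{1/2}$ we get
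\begin{equation}\label{eq:force}
\|\nabla\phi\|+\|\nabla^2\phi\|\|x'\|+\|x'\|^2\le CE^\eta .
\end{equation}

We first find solutions along which $u$ stays small. Let $U=(u,u')$, which is a continuous function of the state. We have $u''=Q\nabla^2F\,x''+O(\|x'\|^2)$ and $x''=-g-hg'$. By \eqref{eq:split} and \eqref{eq:force}, as $\xi\to0$,
\[
u''+hAu'+Au=o(\|U\|)+O(E^\eta).
\]
The linear part is exponentially stable on the range of $Q$. So there is a quadratic form $H\asymp\|U\|^2$ with $H'\le-c_1H+C_1E^{2\eta}$ near $0$. (If $Q=0$, take $H=0$.) Put $K=2C_1/c_1$. Where $H\le KE^{2\eta}$, \eqref{eq:split} and \eqref{eq:E} give
\begin{equation}\label{eq:slow}
\|g\|\le CE^\eta,\qquad-E'\le CE^{2\eta}.
\end{equation}
Where $H=KE^{2\eta}>0$, we thus have $H'\le-C_1E^{2\eta}$, while $|(KE^{2\eta})'|\le CE^{4\eta-1}=o(E^{2\eta})$. It follows that the open set $\{H<KE^{2\eta},\ E<e_0\}$ is forward invariant for small $e_0$. It contains all states $(0,w)$ with small $w\in\ker A\setminus\{0\}$, because $U=0$ there.

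Consider a solution in this set, and the intervals $I_e$ from the proof of Theorem~\ref{thm:suff}. By \eqref{eq:slow}, their lengths satisfy $e\tau\ge ce^{2/p}$. The quantities $\|g\|\|w\|$, $\|y\|\|Bu\|$ and $F-\phi$ are all $o(E)$, and $y^\top\nabla\phi=(p+o(1))\phi$. Therefore
\begin{align*}
(y^\top w)'&=\|Pw\|^2-hg^\top Pw-y^\top g\\
&\le\|w\|^2-pF+o(E)\\
&=(1+\tfrac p2)\|w\|^2-(p+o(1))E .
\end{align*}
On $I_e$ we have $|y^\top w|\le Ce^{1/p+1/2}=o(e\tau)$. Integration gives $\int_{I_e}\|w\|^2\ge ce\tau\ge ce^{2/p}$. Since $\|w\|^2\le2e$, for $0<a\le2(p-2)/p$ we obtain
\[
\int_{I_e}\|Z\|^a\ge(2e)^{a/2-1}\int_{I_e}\|w\|^2\ge ce^{a/2-1+2/p}\ge c .
\]
Summing over $e=2^{-j}$ gives $T=\infty$.
\end{proof}

We note two consequences.
\begin{itemize}
\item For $\gamma<1$, Theorem~\ref{thm:suff} and \eqref{eq:crit} show that no order exceeds $p_\star$, and the proof above shows that $p_\star$ is attained on an open set. The threshold can thus be read off from the growth rate \eqref{eq:pstar}. No choice of $\beta$, $\gamma<1$ and $\kappa$ moves it.
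\item For $\gamma<1$, $p_\star=2$ and $-1\le\alpha<0$, \eqref{eq:rates} reads $d(t)\asymp(T-t)^{-1/\alpha}$. This is a two-sided counterpart, at the true settling time, of the upper bound proved for strongly convex functions in \cite[Cor.~3.4]{zhou}.
\end{itemize}

A single threshold also exists when there are many stationary points.

\begin{corollary}
Let $\gamma<1$, and let $f$ satisfy Assumption~\ref{as:tame}. Suppose that its sublevel sets and its set of stationary points are bounded. Then there is a rational $\alpha_\star\in(-1,0]$ such that all trajectories reach an equilibrium in finite time if and only if $\alpha<\alpha_\star$.
\end{corollary}

\begin{proof}
All trajectories are bounded by \eqref{eq:E}. By Lemma~\ref{lem:char}, only finitely many orders occur. Let $\ell$ be the largest, and apply \eqref{eq:crit} with $\alpha_\star=(2-\ell)/(\ell-1)$.
\end{proof}

\section{Illustration}
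\label{sec:ex}

We first revisit the test functions of \cite{zhou}. The Rosenbrock function $100(\theta_2-\theta_1^2)^2+(1-\theta_1)^2$ satisfies both assumptions and has a positive definite Hessian at its minimizer. For every admissible $(\beta,\gamma)$, the flow is therefore globally finite-time stable exactly when $\alpha<0$. The lack of finite-time convergence reported in the heavy-ball and PI simulations of \cite[Sec.~IV]{zhou} is thus not a property of the differential equation. For $\|\theta\|^3/3$ and $\gamma<1$, the exact condition is $\alpha<-1/2$, whereas \eqref{eq:old} requires $\alpha<-2/3$.

\emph{A singular valley.} Let $f=(\theta_1^2-\theta_2^3)^2+\theta_2^{2k}$ with an integer $k\ge4$. Its sublevel sets are bounded, and the origin is its only stationary point because
\[
3\theta_1\partial_1f+2\theta_2\partial_2f=12(\theta_1^2-\theta_2^3)^2+4k\theta_2^{2k}.
\]
On a small circle of radius $r$ we have $f\ge cr^{2k}$ where $|\theta_2|\ge r/2$, and $f\ge cr^4$ elsewhere. On the cusp $\theta_1^2=\theta_2^3$ we have $f\sim r^{2k}$. Hence $p_\star=2k$, and for $\gamma<1$ the exact condition is $\alpha<-(2k-2)/(2k-1)$. Neither the leading Taylor form $\theta_1^4$ nor the invariant axis $\theta_1=0$, on which $f\sim r^6$, detects this threshold.

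\emph{Non-isolated minimizers.} Here Theorem~\ref{thm:order} gives more than gradient dominance does. For even $m\ge4$, let
\[
f=\tfrac14\theta_1^4-\tfrac23\theta_1^3\theta_2^m+\tfrac12\theta_1^2(\theta_2^{2m}+\theta_2^{3m-2}).
\]
Then $f\asymp\theta_1^2(\theta_1^2+\theta_2^{2m})$ on bounded sets, and
\[
\partial_1f=\theta_1\bigl[(\theta_1-\theta_2^m)^2+\theta_2^{3m-2}\bigr].
\]
The stationary points are the minimizers $\{\theta_1=0\}$. On the curve $\theta_1=\theta_2^m$ near the origin, $f\asymp\theta_2^{4m}$ and $\|\nabla f\|\asymp\theta_2^{4m-2}$. So every dominance order at the origin is at least $2m$.

On the other hand, a radial sequence at distance $r$ from a stationary point satisfies
\[
r\bigl[(\theta_1-\theta_2^m)^2+\theta_2^{3m-2}\bigr]\le C|\theta_1|(\theta_1^2+\theta_2^{2m}).
\]
If $|\theta_1-\theta_2^m|<\theta_2^m/2$ held infinitely often, the limit would be the origin and we would get $|\theta_2|^{3m-1}\le C\theta_2^{3m}$, which is impossible. Hence eventually $(\theta_1-\theta_2^m)^2\asymp\theta_1^2+\theta_2^{2m}$, and so $|\theta_1|\asymp r$. This gives $f\asymp r^2$ or $f\asymp r^4$, and by Lemma~\ref{lem:char} all orders lie in $\{2,4\}$. Order $4$ occurs in the invariant plane $\theta_2=v_2=0$, by Theorem~\ref{thm:iff}. For $\gamma<1$, all bounded trajectories therefore arrive in finite time exactly when $\alpha<-2/3$, however large $m$ is.

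\emph{A one-sided valley.} The extra hypothesis in Theorem~\ref{thm:iff}, item 2), cannot simply be dropped. Let $f=\theta^4$ for $\theta\ge0$ and $f=|\theta|^{9/4}$ for $\theta<0$. Both assumptions hold, with $p_\star=4$. Take $\gamma=1$.

Where $x<0$, \eqref{eq:virial} holds with $p=9/4$. The derivative of $\min\{x,0\}w$ equals $(xw)'$ there, and it vanishes almost everywhere else. As in the proof of Theorem~\ref{thm:suff}, the measure $\tau_-$ of $I_e\cap\{x<0\}$ therefore satisfies $e\tau_-\le Ce^{8/9}$. By the Cauchy--Schwarz inequality, the integral of $|g|$ over this set is at most $Ce^{4/9}$. Since $g$ has the sign of $x$ and $\int_{I_e}g=-\int_{I_e}w'=O(e^{1/2})$, we get $\int_{I_e}|g|\le Ce^{4/9}$.

Now \eqref{eq:virial} with $p=4$, together with $|xw|\le Ce^{3/4}$, gives $e\tau\le Ce^{25/36}$. As $\|Z\|\le Ce^{1/2}$, we have $\int_{I_e}\|Z\|^a\le Ce^{a/2-11/36}$ for $a>0$. So the PI flow is globally finite-time stable for all $\alpha<-11/18$, although $2(2-p_\star)/p_\star=-1$. At $\alpha=-2/3$, it is finite-time stable on this objective and no flow with damped momentum is.

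\section{Conclusion}

For damped momentum and $C^2$ subanalytic objectives, one rational order decides whether a bounded trajectory of the scaled gradient-momentum flow arrives in finite time, and it also fixes the rate. At a unique minimizer the least gradient-dominance order is attained on an open set, which turns the sufficient condition of \cite{zhou} into an exact criterion with a wider range of exponents. The PI flow needs no convexity, and its threshold $2(2-p_\star)/p_\star$ is exact at regular analytic minimizers. We have not determined the PI threshold at other minimizers. The last example shows that it is not a function of $p_\star$ alone.

\end{document}
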